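\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Cmv}{C_{\mathrm{MV}}}
\newcommand{\Ccm}{C_{\mathrm{CM}}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Where Spatial Coupling Saturates: Universal Optimality for Large Binary-Input Gaussian MIMO Channels with Matrix--Vector Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial coupling usually lifts iterative decoding to the maximum-a-posteriori (MAP) threshold. This paper finds where it saturates when the demodulator is large and only the code can be coupled. The channel is a real fast-fading multiple-input multiple-output (MIMO) channel with $K\to\infty$ binary inputs and i.i.d.\ Gaussian matrices. The receiver has unlimited computing power, but reaches the matrices only through $o(K)$ matrix--vector products per channel use. It visits the channel uses in a fixed order, or in an adaptive order if their number is subexponential in $K$. We determine the capacity of this class of receivers, with a converse that holds for every code. A single spatially coupled ensemble, designed without knowledge of the load or the noise level, works on every channel whose capacity exceeds its rate by a prescribed margin. Any code with this property must span a number of channel uses that diverges as the margin vanishes. The capacity equals the coded-modulation capacity at all noise levels if and only if the load is at most a critical value, about $1.49$.
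\end{abstract}

\section{Introduction}
Threshold saturation~\cite{KRU} says that spatial coupling raises the threshold of belief propagation to the MAP threshold. For large linear channels it is known to occur when the channel matrix itself is coupled~\cite{DJM,TTK}. A physical channel cannot be redesigned, and Takeuchi and Horio~\cite{TH} coupled the interleaver between the code and the modulator instead. Takeuchi~\cite{Tak} analyzed the resulting bit-interleaved coded modulation with iterative decoding. He suggested that its threshold need not be the MAP threshold, and expressed the loss from the coded-modulation (CM) capacity by areas in a transfer chart.

This raises two questions. Is there a loss that no code, coupling, or iterative receiver can remove? If so, does spatial coupling attain the best threshold that remains? We answer both for large MIMO channels and receivers built on matrix--vector products.

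Consider $T$ uses of the channel
\begin{equation}\label{channel}
\bs{y}_t=\bs{A}_t\bs{x}_t+\sigma\bs{z}_t,\qquad \bs{x}_t\in\mathcal{X}^K,\quad t=1,\ldots,T,
\end{equation}
where $\mathcal{X}\subset[-1,1]$ is finite and $\sigma>0$. The matrices $\bs{A}_t\in\mathbb{R}^{N\times K}$ have i.i.d.\ $\mathcal{N}(0,1/N)$ entries, and the $\bs{z}_t$ are standard Gaussian. They are independent of one another and of the codeword $\bs{X}=(\bs{x}_1,\ldots,\bs{x}_T)$. We let $K\to\infty$ with load $K/N\to\beta\in(0,\infty)$, and $T$ may depend on $K$. Rates are in nats per input symbol.

A \emph{matrix--vector (MV) receiver} observes all $\bs{y}_t$ and requests at most $qT$ products $\bs{A}_t\bs{v}$ or $\bs{A}_t^{\mathrm T}\bs{u}$, where $q=o(K)$. Each vector may depend arbitrarily on everything seen so far, and no other computation is restricted. We assume that either the sequence of indices $t$ is fixed in advance, or $\ln T=o(K)$.

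Within this budget, the class contains soft interference cancellation, approximate message passing (AMP), and linear filters computed by conjugate gradients. Each may be combined with any decoder. The class does not contain receivers that read the whole matrix, such as sphere decoders. The range of $q$ is of the largest possible order, since $K$ products reveal $\bs{A}_t$.

The answer is expressed through the scalar channel $Y_\rho=\rho X+B_\rho$, where $B$ is an independent standard Brownian motion and $\rho$ is the signal-to-noise ratio (SNR). Let $m(\mu,\rho)$ be the minimum mean-square error (MMSE) of an input $X\in\{\pm1\}$ with mean $\mu\in[0,1]$. The mutual information is $I(\mu,\rho)=\frac12\int_0^\rho m(\mu,s)ds$~\cite{GSV}. Define
\begin{equation}\label{curves}
\varphi(\rho)=\frac{(\rho^{-1}-\sigma^2)^+}{\beta},\qquad
\lambda(\rho)=\min\{\mu\in[0,1]:m(\mu,\rho)\le\varphi(\rho)\},\qquad
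\mu^*(\rho)=\sup_{0<s\le\rho}\lambda(s),
\end{equation}
and
\begin{equation}\label{capacity}
\Cmv(\beta,\sigma)=\frac12\int_0^\infty m(\mu^*(\rho),\rho)\,d\rho .
\end{equation}

\begin{theorem}[Converse]\label{thm1}
Let $\bs{X}$ have any distribution on $\mathcal{X}^{KT}$. Suppose that an MV receiver outputs $\hat{\bs{X}}$ with $\E\|\bs{X}-\hat{\bs{X}}\|^2=o(KT)$. If $\mathcal{X}=\{\pm1\}$, then
\[
\limsup_{K\to\infty}\frac{H(\bs{X})}{KT}\le\Cmv(\beta,\sigma).
\]
For general $\mathcal{X}$, the left-hand side is at most $\frac12\int_0^\infty\min\{\varphi(\rho),\bar m(\rho)\}d\rho$, where $\bar m(\rho)$ is the largest MMSE of an input in $\mathcal{X}$ at SNR $\rho$.
\end{theorem}

By Fano's inequality, this bounds the rate of every code with vanishing error probability, whatever its interleaver, labeling, or coupling.

\begin{theorem}[Universal saturation]\label{thm2}
Let $\mathcal{X}=\{\pm1\}$. For every $R,\epsilon>0$ there is a spatially coupled code ensemble of asymptotic rate at least $R$, with $T$ independent of $K$, that has the following property. On every channel with $\Cmv(\beta,\sigma)\ge R+\epsilon$, the ensemble-average block error probability tends to zero under a polynomial-time MV receiver with $q=O(1)$. Only the receiver depends on $(\beta,\sigma)$.
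\end{theorem}

Thus $\Cmv$ is the capacity of MV receivers, and spatial coupling saturates to it on all channels at once. It can lie far below the CM capacity. At load $8$ it is less than $0.59$ bit at every noise level, whereas the CM capacity tends to one bit as $\sigma\to0$.

Universality requires coding across many channel uses. Let $\rho_{\mathrm u}=\sup\{\rho:\mu^*(\rho)=0\}$. This is the SNR beyond which the demodulator needs help from the code.

\begin{theorem}[Cost of universality]\label{thm3}
Let $\mathcal{X}=\{\pm1\}$, and consider two channels with $\rho_{\mathrm u}^{(1)}<\rho_{\mathrm u}^{(2)}$. There is $c_0>0$, depending only on the channels, with the following property. If $T$ is fixed and $\bs{X}$ satisfies the hypothesis of Theorem~\ref{thm1} on both channels, then
\[
\limsup_{K\to\infty}\frac{H(\bs{X})}{KT}\le\Cmv^{(2)}-\frac{c_0}{T}.
\]
\end{theorem}

Every channel~1 has such a partner with $\Cmv^{(2)}<\Cmv^{(1)}$. Indeed, $\Cmv^{(1)}>I(0,\rho_{\mathrm u}^{(1)})$, so it suffices to take $\sigma_2^{-2}$ slightly above $\rho_{\mathrm u}^{(1)}$ and $\beta_2$ small. For these pairs, Theorem~\ref{thm2} approaches $\Cmv^{(2)}$ as $T$ grows, and no fixed $T$ does.

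Earlier area arguments~\cite{BN,LLMP,LLMP2} give the rates of particular receivers, provided that a code with a prescribed MMSE curve exists. Bustin and Shamai~\cite{BS} optimized the rate under MMSE constraints for power-constrained inputs. For estimation, AMP is known to be optimal among first-order methods with a bounded number of iterations and regular nonlinearities~\cite{CMW,MW}, and query lower bounds are known for eigenvector problems~\cite{SER}. Theorem~\ref{thm1} is a coding converse: it allows an arbitrary law on all $KT$ symbols, arbitrary processing, and an unbounded number of iterations.

The proof uses Gaussian conditioning~\cite{Bol,BM}, a change of measure in the spirit of~\cite{TW}, and a random revelation related to pinning~\cite{Mon}. Lemma~\ref{gerber} below is a Gaussian analogue of Mrs.\ Gerber's lemma~\cite{WZ}. The code combines binary superposition~\cite{Cov} with diagonal layering~\cite{Fos,BMST,SWSC}.

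Section~\ref{sec2} constructs the coupled scheme, proves Theorem~\ref{thm2}, and evaluates the rate loss. Sections~\ref{sec3} and~\ref{sec4} prove Theorems~\ref{thm1} and~\ref{thm3}.

\section{Application}\label{sec2}
In this section $\mathcal{X}=\{\pm1\}$. We use the following facts from Lemma~\ref{gerber}: $m$ is continuous, strictly decreasing in $\mu$, and at most $e^{-\rho/2}$.

\subsection{Spatially Coupled Modulation}
Let $W$ be the coupling width, $L$ the number of component words, and $\theta=1-W^{-1/2}$. Word $l\in\{1,\ldots,L\}$ consists of $W$ blocks $\bs{c}_{l,1},\ldots,\bs{c}_{l,W}\in\{\pm1\}^K$. The transmitter sends the entrywise product
\begin{equation}\label{coupling}
\bs{x}_t=\bs{c}_{t,1}\odot\bs{c}_{t-1,2}\odot\cdots\odot\bs{c}_{t-W+1,W},\qquad 1\le t\le T=L+W-1.
\end{equation}
Words with $l\notin\{1,\ldots,L\}$ are training sequences with i.i.d.\ entries of mean $\theta$.

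To form word $l$, we encode its message by a binary outer code and cut the result into $\lfloor K/d\rfloor$ groups of $J$ bits. Each group has its own independent codebook of $2^J$ arrays of size $W\times d$, with i.i.d.\ $\pm1$ entries of mean $\theta$. The selected array fills $d$ coordinates of the $W$ blocks, and leftover coordinates carry training symbols. For any fixed message, all entries of all blocks are then i.i.d.

The receiver decodes the words in increasing order. To decode word $l$, it visits channel use $l+w-1$ for $w=1,\ldots,W$. It absorbs the factors in (\ref{coupling}) that belong to earlier words into the signs of the columns of the matrix. The remaining input is a product of $w$ factors, one of which is $\bs{c}_{l,w}$, and its entries are i.i.d.\ with mean $\theta^w$. The receiver runs AMP with this prior, decodes each group from the $W$ outputs, and then decodes and re-encodes the outer code.

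We use the state evolution theorem~\cite[Theorem~1]{BM}, applied to the centered input with posterior-mean denoisers. Let the inputs $x_i$ be i.i.d.\ with mean $\mu<1$. Then $j$ iterations of AMP use $O(j)$ products and give outputs $r_i$ such that the empirical law of $(x_i,r_i)$ converges almost surely to that of $(X,Y_{\rho^{(j)}})$, where
\[
\rho^{(0)}=0,\qquad \rho^{(j+1)}=\{\sigma^2+\beta m(\mu,\rho^{(j)})\}^{-1}.
\]
This sequence increases to the smallest solution $s(\mu)$ of $m(\mu,s)=\varphi(s)$. The function $s(\mu)$ is nondecreasing.

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Put $\mu_w=\theta^w$ and $s_w=s(\mu_w)$ for $1\le w\le W$. Also put $\mu_0=1$, $s_0=\infty$, and $\mu_{W+1}=s_{W+1}=0$. At SNR $s_w$, the scalar channel gives information $I(\mu_w,s_w)-I(\mu_{w-1},s_w)$ about one of the $w$ factors of its input. Summation by parts shows that the total over the $W$ blocks is
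\[
R_W=\sum_{w=1}^W\{I(\mu_w,s_w)-I(\mu_{w-1},s_w)\}
=\frac12\sum_{w=0}^W\int_{s_{w+1}}^{s_w}m(\mu_w,\rho)d\rho .
\]
Since $\lambda(s(\mu))=\mu$, we have $\mu^*(\rho)\ge\mu_{w+1}$ for $\rho>s_{w+1}$. Hence
\[
\Cmv-R_W\le\frac12\int_0^\infty\max_{0\le w\le W}\{m(\mu_{w+1},\rho)-m(\mu_w,\rho)\}d\rho .
\]
The right-hand side does not depend on the channel. It vanishes as $W\to\infty$ by dominated convergence, because the mesh of $\{\mu_w\}$ tends to zero. Fix $W$ so that it is at most $\epsilon/5$. On a channel with $\Cmv\ge R+\epsilon$, finitely many AMP iterations then give total information at least $R+3\epsilon/5$.

To bound the probability of a first error, we may supply the receiver with the true earlier words. The $W$ AMP problems for word $l$ involve disjoint blocks and are independent. Within each problem, the pairs $(x_i,r_i)$ are exchangeable and their empirical law converges. Any fixed number of them are therefore asymptotically i.i.d.~\cite[Proposition~2.2]{Szn}. Given the inputs $x_i$, their factorizations are independent over $i$ and independent of the outputs. It follows that the arrays and outputs of any $k$ groups converge in law to those of $k$ independent transmissions over the scalar channels.

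Let $J=\lceil d(R+\epsilon/5)/\ln2\rceil$. The decoder of a group looks for a unique array whose information density $\imath$, computed for the limiting scalar channels, exceeds $d(R+2\epsilon/5)$. An unselected array is independent of the outputs and satisfies $\E e^{\imath}=1$ given them. Thus some unselected array passes with conditional probability at most $2e^{-d\epsilon/5}$, independently over groups.

In the limit law, Chebyshev's inequality shows that the true array fails with probability at most $c_W/(d\epsilon^2)$. Here we use that the variance of an information density is bounded in terms of the input alphabet size alone. Put $\delta=2e^{-d\epsilon/5}+c_W/(d\epsilon^2)$. Since $\imath$ is continuous, any $k$ distinct groups are all wrong with probability at most $\delta^k+o(1)$. By the $k$th moment bound, the fraction of wrong groups exceeds $2\delta$ with probability at most $2^{-k}+o(1)$. This holds for every $k$, so that probability tends to zero.

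Finally, choose an outer rate $r_{\mathrm o}<1$ and $L$ with $r_{\mathrm o}(R+\epsilon/5)L/(L+W-1)>R$. There are binary codes of rate at least $r_{\mathrm o}$ that correct a positive fraction of errors in polynomial time~\cite{SS}. Choose $d$ so that $2\delta$ is below this fraction. None of $W,L,r_{\mathrm o},d,J$ depends on the channel. A union bound over the $L$ words completes the proof.
\end{IEEEproof}

For any finite set of these channels, averaging gives one deterministic code sequence that works on all of them.

\subsection{MMSE Chart Analysis}
The CM capacity is the limit of $K^{-1}I(\bs{x}_t;\bs{y}_t|\bs{A}_t)$ for i.i.d.\ uniform inputs. Tanaka's formula~\cite{Tan}, proved in~\cite{BKMMZ}, reads in our notation
\begin{equation}\label{cm}
\Ccm=\min_{\rho>0}\left\{I(0,\rho)+\frac12\int_\rho^\infty\varphi(s)ds\right\}.
\end{equation}
If $\rho_{\mathrm c}$ is a minimizer, then
\begin{equation}\label{loss}
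\Ccm-\Cmv=\frac12\int_0^{\rho_{\mathrm c}}\{m(0,\rho)-m(\mu^*(\rho),\rho)\}d\rho
+\frac12\int_{\rho_{\mathrm c}}^\infty\{\varphi(\rho)-m(\mu^*(\rho),\rho)\}d\rho .
\end{equation}
Both integrands are nonnegative. This identity corresponds to the area formula for the rate loss in~\cite{Tak}. By Theorem~\ref{thm1}, no code or MV receiver recovers either area.

\begin{corollary}
For binary inputs the following hold.
\begin{enumerate}
\item $\Cmv=\Ccm$ if and only if $\lambda$ is nondecreasing.
\item Equality holds for all $\sigma>0$ if and only if $\beta\le\beta_0=1/\max_\rho\rho^2|\partial_\rho m(0,\rho)|$.
\item For $\beta\ge2$ and all $\sigma$, we have $\Cmv\le\{3+\ln(2\beta\ln\beta)\}/(2\beta)$, while $\Ccm\to\ln2$ as $\sigma\to0$.
\end{enumerate}
\end{corollary}
The constant $\beta_0\approx1.49$ is the critical load found in~\cite{Tan}.

\begin{IEEEproof}
1) The integrands in (\ref{loss}) are continuous. If they vanish, strict monotonicity of $m$ gives $\mu^*=\lambda$. Conversely, if $\mu^*=\lambda$, then $\Cmv$ equals the expression in (\ref{cm}) at $\rho=\rho_{\mathrm u}$, so $\Cmv\ge\Ccm$.

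2) Let $\beta\le\beta_0$. By Lemma~\ref{gerber}, $|\partial_\rho m(\mu,\rho)|\le1/(\beta\rho^2)$ for all $\mu$. Thus $m(\mu,\cdot)-\varphi$ is nondecreasing on $(0,\sigma^{-2}]$, and so is $\lambda$.

Let $\beta>\beta_0$. Then $g(\rho)=\rho^{-1}-\beta m(0,\rho)$ increases somewhere, and it is positive for large $\rho$. Hence there are $\rho<\rho'$ and $\sigma>0$ with $g(\rho)<\sigma^2<g(\rho')$. For this $\sigma$ we have $\lambda(\rho)>0=\lambda(\rho')$.

3) Bound the integrand in (\ref{capacity}) by $1$ on $(0,1/\beta)$, by $1/(\beta\rho)$ on $(1/\beta,2\ln\beta)$, and by $e^{-\rho/2}$ afterwards. As $\sigma\to0$, the integral in (\ref{cm}) diverges for bounded $\rho$, which gives the limit of $\Ccm$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm1}}\label{sec3}
\subsection{Sketch}
We first show that an MV receiver essentially sees its inputs in white Gaussian noise. It reaches SNR $\rho$ on a channel use only after estimating that use with error at most $\varphi(\rho)$. We then reduce this description to a single symbol, and solve the single-symbol problem.

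Fix an integer $n$, and put $\Delta=1/(n\sigma^2)$ and $\rho_k=k\Delta$. Terms $o(1)$ refer to $K\to\infty$ with the auxiliary parameters fixed, and $c$ denotes constants independent of $K$ and $T$. We write $\sD(Z|F)$ for the average divergence of the conditional law of $Z$ given $F$ from the standard Gaussian law. It obeys the chain rule, and
\begin{equation}\label{Dprop}
\sD(Z|F,F')=\sD(Z|F)+I(F';Z|F).
\end{equation}

\begin{theorem}\label{thm4}
Under the hypothesis of Theorem~\ref{thm1}, we can define, jointly with $\bs{X}$, a variable $\Omega$ and vectors $\bs{Z}_{t,k}\in\mathbb{R}^K$ for $0\le k<n$, with the following properties. Put $\bs{Y}_{t,k}=\sqrt\Delta\,\bs{x}_t+\bs{Z}_{t,k}$ for $k<n$, and $\bs{Y}_{t,n}=\bs{x}_t$.
\begin{enumerate}
\item[(a)] $I(\bs{X};\Omega)+\sD(\bs{Z}|\bs{X},\Omega)\le\eta KT$, where $\eta=o(1)$.
\item[(b)] $\Omega$ determines an ordering of the pairs $(t,k)$, $0\le k\le n$, which is increasing in $k$ for each $t$.
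\item[(c)] For $1\le k\le n$ there are estimates $\hat{\bs{x}}_{t,k}\in[-1,1]^K$, determined by $\Omega$ and the $\bs{Y}$'s that precede $(t,k)$, such that
\[
\frac1T\sum_t\E\left(\frac{\|\bs{x}_t-\hat{\bs{x}}_{t,k}\|^2}{K}-\varphi(\rho_k)\right)^+=o(1).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm5}
Assume (a)--(c), and fix $\delta\in(0,1)$. For each $K$ there are $X\in\mathcal{X}$ and variables $U_0,\ldots,U_{n-1}$, jointly independent of $B$, such that each $U_k$ is a function of the next. The curve $\psi(\rho)=\mmse(X|U_k,Y_\rho)$, $\rho\in[\rho_k,\rho_{k+1})$, satisfies
\begin{align}
\frac{H(\bs{X})}{KT}&\le\frac12\int_0^{\rho_n}\psi(\rho)d\rho+\delta\ln|\mathcal{X}|+o(1),\label{area}\\
\int_{\rho_k}^{\rho_{k+1}}\psi(\rho)d\rho&\le\Delta\varphi(\rho_k)+o(1),\qquad1\le k<n.\label{tunnel}
\end{align}
\end{theorem}

These theorems are proved in Sections~\ref{sec3B} and~\ref{sec3C}. The next lemma says that, for a given present MMSE, side information of constant reliability leaves the largest future MMSE.

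\begin{lemma}\label{gerber}
The function $m$ is continuous, strictly decreasing in $\mu$, and at most $e^{-\rho/2}$. The quantity $|\partial_\rho m|$ is largest at $\mu=0$. If $X\in\{\pm1\}$ and $(X,U)$ is independent of $B$, then for $0<s<\rho$,
\[
\mmse(X|U,Y_s)\le m(\mu,s)\quad\Longrightarrow\quad\mmse(X|U,Y_\rho)\le m(\mu,\rho).
\]
\end{lemma}
\begin{IEEEproof}
Write $\mu=\tanh\ell$ and $f=1/\cosh^2$. The posterior variance is $f(\ell+Y_\rho)$. The process $|\ell+Y_\rho|$ is a homogeneous Markov process on $[0,\infty)$ with transition density
\[
\mathsf{k}_\rho(\ell,x)=\frac{2e^{-\rho/2}}{\sqrt{2\pi\rho}}\,\frac{\cosh x}{\cosh\ell}\,e^{-(x^2+\ell^2)/(2\rho)}\cosh\frac{\ell x}{\rho}.
\]
Thus $m(\mu,\rho)=(\mathsf{k}_\rho f)(\ell)$. Together with $m\le1-\mu^2$, this gives continuity and the bound $e^{-\rho/2}$.

The power series of $\cosh$ and the Cauchy--Binet formula show that $\mathsf{k}_\rho$ is strictly totally positive. That is, $\det[\mathsf{k}_\rho(\ell_i,x_j)]>0$ for increasing $\ell_i$ and $x_j$. We use the composition formula~\cite{Kar}
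\[
\det[(\mathsf{k}_\rho f_j)(\ell_i)]=\int_{x_1<\cdots<x_p}\det[\mathsf{k}_\rho(\ell_i,x_j)]\det[f_j(x_i)]\,dx .
\]
Applied to $(1,f)$ and $(1,f^2)$, it shows that $m$ and $\mathsf{k}_\rho f^2$ are strictly decreasing in $\ell$. The latter equals $-\partial_\rho m$~\cite{GWSV}.

Conditioning on $|Y_{\rho-s}|$, whose law does not depend on $X$, gives $\mathsf{k}_{\rho-s}f=\Phi\circ f$, where
\[
\Phi(v)=\E\frac{vV}{V+v(1-V)},\qquad V=f(Y_{\rho-s}).
\]
This function is concave. Concavity is a sign condition on the determinants of the triple $(1,f,\Phi\circ f)$, and the composition formula shows that $\mathsf{k}_s$ preserves it. Hence $m(\cdot,\rho)=\Gamma(m(\cdot,s))$ for a concave increasing $\Gamma$. Averaging over the prior $|\E[X|U]|$ and using Jensen's inequality gives $\mmse(X|U,Y_\rho)\le\Gamma(\mmse(X|U,Y_s))$, which proves the implication.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
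The curve $\psi$ is nonincreasing and at most one. By (\ref{tunnel}), $\psi(\rho)\le\varphi(\rho-2\Delta)+o(1)$ uniformly for $\rho>2\Delta$. The function $\min\{\varphi,1\}$ is Lipschitz and equals one near zero. Given $\epsilon>0$, we therefore have $\psi\le\varphi+\epsilon$ for large $n$ and then large $K$. Since also $\psi\le\bar m$, the bound for general $\mathcal{X}$ follows from (\ref{area}).

For binary inputs, define $\lambda_\epsilon$ and $\mu^*_\epsilon$ by (\ref{curves}) with $\varphi+\epsilon$ in place of $\varphi$. Then $\psi(s)\le m(\lambda_\epsilon(s),s)$. The side information grows with $\rho$, so Lemma~\ref{gerber} gives $\psi(\rho)\le m(\lambda_\epsilon(s),\rho)$ for every $s\le\rho$. Hence
\begin{equation}\label{envelope}
\psi(\rho)\le m(\mu_\epsilon^*(\rho),\rho).
\end{equation}
As $\epsilon\downarrow0$ we have $\lambda_\epsilon\uparrow\lambda$, and thus $\mu_\epsilon^*\uparrow\mu^*$. Substitute (\ref{envelope}) into (\ref{area}) and let $\epsilon,\delta\to0$.
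\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm4}}\label{sec3B}
\subsubsection*{The law of the answers}
Consider one channel use, drop its index, and put $\bs{G}=\sqrt N\bs{A}$. We maintain subspaces $\mathcal{V}\subset\mathbb{R}^K$ and $\mathcal{U}\subset\mathbb{R}^N$, initially zero, on which $\bs{G}$ and $\bs{G}^{\mathrm T}$ are respectively known. After the first step, $\mathcal{U}$ will always contain $\bs{y}$ and $\bs{G}\mathcal{V}$. Let $\bs{\Pi}$ be the projection onto $\mathcal{V}^\perp$, and put
\[
\bs{p}=\bs{\Pi}\bs{x}/\sqrt N,\qquad r=\sigma^2+\|\bs{p}\|^2,\qquad
\bs{\Sigma}=\bs{\Pi}-\bs{p}\bs{p}^{\mathrm T}/r,\qquad\nu=N-\dim\mathcal{U}.
\]
Note that $\sigma^2\le r\le c$. By linearity, every query may be taken to be a unit vector orthogonal to $\mathcal{V}$ or $\mathcal{U}$. Queries whose answers are already known are skipped.

Primes denote values after a step. Each step adds a unit vector $\bs{u}$ to $\mathcal{U}$ and reveals $\bs{g}=\bs{\Pi}'\bs{G}^{\mathrm T}\bs{u}$, even if this product was not requested. There are three kinds of step.
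\begin{enumerate}
\item The initial step reveals $\bs{y}=\gamma\bs{u}$, with $\gamma=\|\bs{y}\|$. Put $\kappa=r'$ and $b=1/r'$. The $T$ initial steps are performed first.
\item A query $\bs{G}\bs{v}$ adds $\bs{v}$ to $\mathcal{V}$ and reveals the component $\gamma\bs{u}$ of $\bs{G}\bs{v}$ orthogonal to $\mathcal{U}$, where $\gamma>0$. With $\xi=\langle\bs{v},\bs{p}\rangle$, we have $r'=r-\xi^2$. Put $\kappa=r'/r$ and $b=-\xi/r'$.
\item A query $\bs{G}^{\mathrm T}\bs{u}$ specifies $\bs{u}$. Put $\kappa=1$ and $b=0$, and draw an independent dummy variable $\gamma^2\sim\chi_\nu^2$.
\end{enumerate}
If $1/r$ is read as zero before the initial step, then in every case
\begin{equation}\label{telescope}
\kappa b^2=1/r'-1/r .
\end{equation}

\begin{lemma}\label{conditioning}
Condition on $\bs{X}$ and all earlier steps. Then $\gamma^2\sim\kappa\chi^2_\nu$. In steps of the first two kinds, $\bs{u}$ is independent of $\gamma$ and uniform on the unit sphere of $\mathcal{U}^\perp$. Given $(\gamma,\bs{u})$, we have $\bs{g}\sim\mathcal{N}(b\gamma\bs{p}',\bs{\Sigma}')$.
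\end{lemma}
\begin{IEEEproof}
We prove at the same time the following invariant. After each step, the rows of $\bs{G}\bs{\Pi}$ in an orthonormal basis of $\mathcal{U}^\perp$ are conditionally i.i.d.\ $\mathcal{N}(\bs{0},\bs{\Sigma})$, independently over channel uses.

For the third kind of step, both claims follow by rotating the basis. For the other two, put $\bs{f}=\gamma\bs{u}$. Its coordinates in $\mathcal{U}^\perp$ are i.i.d.\ $\mathcal{N}(0,\kappa)$. The covariance of $f_i$ with row $i$ of $\bs{G}\bs{\Pi}'$ is $\bs{p}'$ in the initial step and $-\xi\bs{p}'/r$ in a query. In both cases it equals $\kappa b\bs{p}'$. Given $\bs{f}$, the rows are therefore independent Gaussian vectors with means $bf_i\bs{p}'$ and covariance
\[
\bs{\Pi}'-(1/r+\kappa b^2)\,\bs{p}'\bs{p}'^{\mathrm T}=\bs{\Sigma}'.
\]
Rotate the basis so that its first vector is $\bs{u}$. The first row is then $\bs{g}$, and the other rows have mean zero.
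\end{IEEEproof}

\subsubsection*{Comparison with white Gaussian observations}
Before each step, we also reveal $\bs{h}\in\mathbb{Z}^3$, obtained by rounding
\[
\bigl(\langle\bs{v},\bs{x}\rangle,\ \sqrt N\,b,\ \sqrt N\ln\kappa\bigr)
\]
toward zero. The first entry is zero if the step has no $\bs{v}$. Over the steps of one channel use, $\sum\xi^2$, $\sum b^2$, and $\sum|\ln\kappa|$ are bounded. Hence
\begin{equation}\label{hints}
\sum\|\bs{h}\|^2\le cK .
\end{equation}
Put $a=h_2\gamma/N$, and replace $\bs{g}$ by
\[
\tilde{\bs{g}}=\bs{g}+(\bs{I}-\bs{\Pi}')(a\bs{x}+\bs{z}'),
\]
where $\bs{z}'$ is a fresh standard Gaussian vector. The receiver recovers $\bs{g}$ by projection. Given $\bs{X}$, these additions reveal nothing further about the matrices, so Lemma~\ref{conditioning} still applies. The \emph{transcript} consists of the receiver's random seed and all tuples $(\bs{h},\gamma,\bs{u},\tilde{\bs{g}})$. Let $P$ be its joint law with $\bs{X}$.

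Define a reference law $P^\circ$ with the same distribution of $\bs{X}$, the same receiver, and the same rule for $\bs{u}$. Under $P^\circ$, the entries of $\bs{h}$ are drawn independently of everything, with probabilities proportional to $1/(1+h_i^2)$. Then $\gamma^2\sim e^{h_3/\sqrt N}\chi_\nu^2$ and $\tilde{\bs{g}}\sim\mathcal{N}(a\bs{x},\bs{I})$.

By the chain rule, one step contributes the following terms to $D(P\|P^\circ)$.
\begin{itemize}
\item The vector $\bs{h}$ contributes at most $c+3\ln(1+\|\bs{h}\|^2)$.
\item The variable $\gamma$ contributes $\frac\nu2(e^\zeta-1-\zeta)\le\frac12$, where $\zeta=\ln\kappa-h_3/\sqrt N$ satisfies $|\zeta|\le N^{-1/2}$.
\item Under $P$, the vector $\tilde{\bs{g}}$ has covariance $\bs{I}-\bs{p}'\bs{p}'^{\mathrm T}/r'$, and its mean is within $\gamma\|\bs{x}\|/N$ of $a\bs{x}$. It contributes at most $\frac12\ln(r'/\sigma^2)+\gamma^2K/(2N^2)$, whose conditional mean is at most $c$.
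\end{itemize}
There are at most $(q+1)T$ steps. By (\ref{hints}) and concavity,
\begin{equation}\label{KL}
D(P\|P^\circ)\le c(q+1)T\ln\left(2+\frac{K}{q+1}\right)=o(KT).
\end{equation}

We realize $P^\circ$ through the paths $\bs{Y}_t(\rho)=\rho\bs{x}_t+\bs{B}_t(\rho)$, where the $\bs{B}_t$ are independent $K$-dimensional Brownian motions. Each channel use has a clock $\tau_t$, initially zero. A step with $a\ne0$ returns
\[
\tilde{\bs{g}}=\{\bs{Y}_t(\tau_t+a^2)-\bs{Y}_t(\tau_t)\}/a
\]
and advances $\tau_t$ by $a^2$. A step with $a=0$ returns fresh noise. Brownian increments beyond the clocks are independent of the past, so this produces $P^\circ$.

Extend $P$ to this larger space by keeping the same density $dP/dP^\circ$, which is a function of $\bs{X}$ and the transcript. This preserves both their law and (\ref{KL}). All expectations below are under $P$.

Put $\bs{Z}_{t,k}=\{\bs{B}_t(\rho_{k+1})-\bs{B}_t(\rho_k)\}/\sqrt\Delta$. Let $\Omega_0$ collect the Brownian bridges between consecutive levels $\rho_k$, the increments after $\rho_n$, and all other auxiliary randomness. Under $P^\circ$, the variables $\bs{X}$, $\bs{Z}$, and $\Omega_0$ are independent, and $\bs{Z}$ is standard Gaussian. Hence
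\begin{equation}\label{KL2}
I(\bs{X};\Omega_0)+\sD(\bs{Z}|\bs{X},\Omega_0)\le D(P\|P^\circ).
\end{equation}

\subsubsection*{The ordering}
Reveal $\bs{Y}_{t,k}$ in the step for which $\tau_t\le\rho_k<\tau_t+a^2$, after $a$ is known and before $\tilde{\bs{g}}$ is formed. Within a step, use increasing order of $k$. Pairs that are never reached are appended after the receiver has finished, in lexicographic order.

Together with $\Omega_0$, the revealed vectors determine every path up to its clock. By induction, the transcript produced before $(t,k)$ is thus a function of $\Omega_0$ and the preceding $\bs{Y}$'s.

Let $S$ be the resulting ordering, and let $q_t$ be the number of queries to use $t$. In general $H(S)\le(n+1)T\ln T$. If the sequence of indices $t$ is fixed, then $S$ is determined by the step of use $t$, if any, in which each $(t,k)$ is reached. In that case
\[
H(S)\le(n+1)\sum_t\ln(q_t+2)\le(n+1)T\ln(q+2).
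\]
Under either assumption on the receiver, $H(S)=o(KT)$. Put $\Omega=(\Omega_0,S)$. Adding $S$ increases the left-hand side of (\ref{KL2}) by at most $H(S)$. This proves (a) and (b).

\subsubsection*{The estimates}
By (\ref{telescope}), every step satisfies
\[
a^2\le\frac{b^2\gamma^2}{N}=\frac{\gamma^2}{\kappa N}\left(\frac1{r'}-\frac1r\right).
\]
After every step of use $t$, we therefore have $\tau_t\le1/r+e_t$, where
\[
e_t=\sum_{\text{steps of }t}\left(\frac{\gamma^2}{\kappa N}-1\right)^+\left(\frac1{r'}-\frac1r\right).
\]
Given $\bs{X}$, each increment of $1/r$ is determined before $\gamma$ is drawn, and these increments sum to at most $\sigma^{-2}$. Since $\nu\le N$, Lemma~\ref{conditioning} gives $\E e_t\le\sigma^{-2}\sqrt{2/N}$.

Suppose that $(t,k)$ is reached, with $k\ge1$. Then $\rho_k<1/r'+e_t$, so $r'\le1/\rho_k+ce_t$. Take $\hat{\bs{x}}_{t,k}=\sum h_1\bs{v}$, summed over the queries to use $t$ up to and including the current one. This vector is available before $\bs{Y}_{t,k}$ is revealed, and
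\[
\|\bs{x}_t-\hat{\bs{x}}_{t,k}\|^2\le N(r'-\sigma^2)+q_t\le N\beta\varphi(\rho_k)+cNe_t+q_t .
\]
For a pair that is not reached, use the receiver's final estimate of $\bs{x}_t$. Clipping to $[-1,1]^K$ does not increase the error. Since $\sum_tq_t=o(KT)$ and $N\beta/K\to1$, property (c) follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm5}}\label{sec3C}
Property (a) does not make the noise of one symbol nearly independent of all other noise. For example, $\Omega$ could contain the parity of all noise signs. We remove this dependence by withholding a small random part of the noise.

Index the symbols by $\alpha=(t,i)$. Split each $\bs{Y}_{t,k}$ into scalar observations $Y_e$, $e=(\alpha,k)$, revealed in increasing order of $i$. Let $\hat x_e$ be the corresponding coordinate of $\hat{\bs{x}}_{t,k}$, and let $Z_\alpha=(Z_{\alpha,k})_{k<n}$.

Let $\cE$ contain each $\alpha$ with probability $\delta$, independently of everything. Put $\tilde Y_e=Y_e$ if $\alpha\notin\cE$, and $\tilde Y_e=0$ otherwise. Define
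\[
F_e=(\Omega,\cE,X_{\cE},\text{all }\tilde Y\text{'s preceding }e),\qquad
j_k=\frac1{KT}\sum_\alpha I(\bs{X};\tilde Y_{\alpha,k}|F_{\alpha,k}).
\]
Given $(\Omega,\cE)$ the order is deterministic, so the chain rule applies. The $\tilde Y$'s and $X_{\cE}$ determine $\bs{X}$. By (a),
\begin{equation}\label{chain}
\frac{H(\bs{X})}{KT}\le\eta+\delta\ln|\mathcal{X}|+\sum_{k=0}^nj_k .
\end{equation}

For $k<n$, let $\epsilon_e$ be the contribution of the event $\{\alpha\notin\cE\}$ to $\sD(Z_e|\bs{X},F_e,Z_{\cE})$. Let $M_\alpha=(\Omega,\cE,\bs{X},Z_{\cE^c\setminus\{\alpha\}})$.

\begin{lemma}\label{budgets}
We have
\[
\sum_e\epsilon_e\le\eta KT,\qquad
\sum_eI(Z_{\cE};\tilde Y_e|F_e)\le\eta KT,\qquad
\sum_\alpha\sD(Z_\alpha|M_\alpha)\le\frac{\eta KT}{\delta}.
\]
\end{lemma}
\begin{IEEEproof}
The first sum is $\sD(Z_{\cE^c}|\bs{X},\Omega,\cE,Z_{\cE})$. By the chain rule and (\ref{Dprop}), the second is at most
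\[
I(Z_{\cE};\bs{X},Z_{\cE^c}|\Omega,\cE)\le\sD(Z_{\cE}|\bs{X},\Omega,\cE,Z_{\cE^c}).
\]
Both are bounded by (a).

For the third, give the symbols independent uniform labels in $[0,1]$. Expand $\sD(\bs{Z}|\bs{X},\Omega)$ by the chain rule in increasing order of label. The result is $\sum_\alpha\int_0^1d_\alpha(s)ds$. Here $d_\alpha(s)$ is the divergence of $Z_\alpha$ given $\bs{X}$, $\Omega$, and the noise on a random set that contains each other symbol with probability $s$. By (\ref{Dprop}), $d_\alpha$ is nondecreasing. Its integral is therefore at least $\delta\,d_\alpha(1-\delta)=\delta\,\sD(Z_\alpha|M_\alpha)$.
\end{IEEEproof}

We next bound $j_k$ by means of the estimates. For every $e$,
\begin{equation}\label{restore}
I(\bs{X};\tilde Y_e|F_e)\le I(Z_{\cE};\tilde Y_e|F_e)+I(\bs{X};\tilde Y_e|F_e,Z_{\cE}),
\end{equation}
and $\hat x_e$ is a function of $(F_e,Z_{\cE})$. For $1\le k<n$, bound the last term by the divergence from the output law $\mathcal{N}(\sqrt\Delta\,\hat x_e,1)$. This gives
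\begin{align}
I(\bs{X};\tilde Y_e|F_e,Z_{\cE})
&\le\epsilon_e+\E\left[1_{\{\alpha\notin\cE\}}\left\{\tfrac\Delta2(X_\alpha-\hat x_e)^2+\sqrt\Delta(X_\alpha-\hat x_e)Z_e\right\}\right]\nonumber\\
&\le\epsilon_e+\tfrac\Delta2\E(X_\alpha-\hat x_e)^2+2\sqrt{2\Delta\epsilon_e}.\label{onestep}
\end{align}
The last inequality holds because the squared mean of a law is at most twice its divergence from $\mathcal{N}(0,1)$. Averaging over $\alpha$ and using (c) and Lemma~\ref{budgets}, we obtain
\begin{equation}\label{jbound}
j_k\le\tfrac12\Delta\varphi(\rho_k)+o(1),\qquad1\le k<n.
\end{equation}
For $k=n$, the last term of (\ref{restore}) is at most $H(X_\alpha|\hat x_e)$. Since $\varphi(\rho_n)=0$, property (c) and Fano's inequality give $j_n=o(1)$.

It remains to write $j_k$ as an area for $k<n$. Let $U_{\alpha,k}$ be $F_{\alpha,k}$ with the observations of symbol $\alpha$ removed. These variables are nested in $k$, and all are functions of $M_\alpha$. We have
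\[
I(\bs{X};\tilde Y_e|F_e)=I(X_\alpha;\tilde Y_e|F_e)+I(\bs{X};\tilde Y_e|X_\alpha,F_e).
\]
The last term is at most $\epsilon_e$, by (\ref{Dprop}). The first term on the right equals
\begin{equation}\label{difference}
H(X_\alpha|U_{\alpha,k},Y_{\alpha,0},\ldots,Y_{\alpha,k-1})-H(X_\alpha|U_{\alpha,k},Y_{\alpha,0},\ldots,Y_{\alpha,k}).
\end{equation}
This also covers the event $\alpha\in\cE$, on which $U_{\alpha,k}$ determines $X_\alpha$.

Choose $\alpha$ uniformly at random, and put $X=X_\alpha$ and $U_k=(\alpha,U_{\alpha,k})$. Lemma~\ref{budgets} gives $\sD(Z_\alpha|X,U_{n-1})\le\eta/\delta$. By Pinsker's inequality, replacing $Z_\alpha$ by an independent standard Gaussian vector changes the joint law by a total variation distance $\omega=o(1)$. A maximal coupling shows that each conditional entropy of $X$ then changes by at most $\omega\ln|\mathcal{X}|$ plus the binary entropy of $\omega$.

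After the replacement, the average of (\ref{difference}) is $I(X;Y_{\rho_{k+1}}|U_k)-I(X;Y_{\rho_k}|U_k)$. By the I--MMSE relation~\cite{GSV},
\begin{equation}\label{jarea}
j_k=\frac12\int_{\rho_k}^{\rho_{k+1}}\psi(\rho)d\rho+o(1),\qquad0\le k<n.
\end{equation}
Now (\ref{chain}) gives (\ref{area}), and (\ref{jbound}) gives (\ref{tunnel}). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm3}}\label{sec4}
Let $I^\circ(\rho)$ be the mutual information between $\bs{X}$ and its observation in independent white Gaussian noise at SNR $\rho$. Put
\[
\Lambda(\rho)=I(0,\rho)-\frac{I^\circ(\rho)}{KT}.
\]
This function depends only on the code. It is nondecreasing, because every binary symbol has MMSE at most $m(0,\rho)$. We show that channel~1 forces $\Lambda(\rho_{\mathrm u}^{(2)})$ to be positive, and that this amount is lost on channel~2.

Write $\bs{Y}_{<k}$ for all observations of level less than $k$ in Theorem~\ref{thm4}. We use Talagrand's inequality~\cite{Tal} in the following form. If a law has divergence $D$ from the standard Gaussian law, then the means of a $1$-Lipschitz function under the two laws differ by at most $\sqrt{2D}$.

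\begin{lemma}\label{transfer}
Under (a), $I(\bs{X};\bs{Y}_{<k}|\Omega)=I^\circ(\rho_k)+o(KT)$ for $k\le n$.
\end{lemma}
\begin{IEEEproof}
Let $\imath=\ln\{P^\circ(\bs{X}|\bs{Y}_{<k})/P^\circ(\bs{X})\}$, whose mean under $P^\circ$ is $I^\circ(\rho_k)$. Then
\[
I(\bs{X};\bs{Y}_{<k}|\Omega)-\E\imath=\E D(P_{\bs{X}|\bs{Y}_{<k},\Omega}\|P^\circ_{\bs{X}|\bs{Y}_{<k}})-I(\bs{X};\Omega).
\]
By (a), both terms on the right lie in $[0,\eta KT]$. For fixed $\bs{X}$, each partial derivative of $\imath$ in $\bs{Z}$ has absolute value at most $2\sqrt\Delta$. Talagrand's inequality, applied given $(\bs{X},\Omega)$, yields $|\E\imath-I^\circ(\rho_k)|\le c\sqrt\eta\,KT$.
\end{IEEEproof}

\emph{Channel 2.} Apply Section~\ref{sec3} to this channel, and let $\bar k$ be the largest index with $\rho_{\bar k}\le\rho_{\mathrm u}^{(2)}$. For $e$ of level less than $\bar k$, let $F'_e$ consist of $\Omega$, $\cE$, and the preceding $\tilde Y$'s of level less than $\bar k$. Then
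\[
I(\bs{X};\tilde Y_e|F_e)\le I(\bs{X},F_e;\tilde Y_e|F'_e)\le I(\bs{X};\tilde Y_e|F'_e)+\epsilon_e .
\]
The chain rule and Lemma~\ref{transfer} give $\sum_{k<\bar k}j_k\le I^\circ(\rho_{\mathrm u}^{(2)})/(KT)+o(1)$. Bound the remaining $j_k$ by (\ref{jarea}) and (\ref{envelope}). As $n\to\infty$ and $\epsilon\to0$, that bound tends to $\Cmv^{(2)}-I(0,\rho_{\mathrm u}^{(2)})$. Letting $\delta\to0$ in (\ref{chain}), we obtain
\begin{equation}\label{second}
\limsup_{K\to\infty}\left\{\frac{H(\bs{X})}{KT}+\Lambda(\rho_{\mathrm u}^{(2)})\right\}\le\Cmv^{(2)}.
\end{equation}

\emph{Channel 1.} By the definition of $\rho_{\mathrm u}^{(1)}$, there is $s<\min\{\rho_{\mathrm u}^{(2)},\sigma_1^{-2}\}$ with $m(0,s)>\varphi^{(1)}(s)$. By continuity, we can fix a grid for channel~1 and an index $1\le k<n$ such that $\rho_{k+1}<\rho_{\mathrm u}^{(2)}$ and
\[
c_0:=I(0,\rho_{k+1})-I(0,\rho_k)-\tfrac12\Delta\varphi^{(1)}(\rho_k)>0.
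\]
Apply Theorem~\ref{thm4}, and let $(t^*,k)$ be the first pair of level $k$ in the ordering. The index $t^*$ is determined by $\Omega$, and $\hat{\bs{x}}_{t^*,k}$ is determined by $(\Omega,\bs{Y}_{<k})$.

Let $Q$ be the density that $\bs{Y}_{<k+1}$ would have for i.i.d.\ uniform inputs and white noise, with one change: the conditional law of $\bs{Y}_{t^*,k}$ is replaced by $\mathcal{N}(\sqrt\Delta\,\hat{\bs{x}}_{t^*,k},\bs{I})$. With $\phi$ the standard Gaussian density, (a) gives
\[
I(\bs{X};\bs{Y}_{<k+1}|\Omega)\le\eta KT+\E\ln\frac{\phi(\bs{Z}_{<k+1})}{Q(\bs{Y}_{<k+1}|\Omega)}.
\]
For each symbol, the unchanged factors of $Q$ contribute a scalar information density, which is Lipschitz in the noise. For either value of the symbol, its Gaussian mean is $I(0,\rho_k)$ in use $t^*$ and $I(0,\rho_{k+1})$ in the other uses. By Talagrand's inequality, the total error in using these means is $o(KT)$.

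The changed factor is bounded as in (\ref{onestep}). Since $T$ is fixed, properties (a) and (c) show that it contributes at most $\frac12K\Delta\varphi^{(1)}(\rho_k)+o(K)$. By Lemma~\ref{transfer},
\[
I^\circ(\rho_{k+1})\le KT\,I(0,\rho_{k+1})-c_0K+o(K).
\]
Thus $\Lambda(\rho_{\mathrm u}^{(2)})\ge\Lambda(\rho_{k+1})\ge c_0/T-o(1)$, and (\ref{second}) completes the proof. \hfill$\blacksquare$

\end{document}
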